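# Counterfactual Fairness with Hidden Confounders: Sharp Bounds and an Approximation Scheme with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness compares a decision with the one the same person would have received in another demographic group. The second quantity is usually unidentifiable. Wu, Zhang and Wu bounded it for models without hidden confounders, and sharp bounds for complete records in such models have recently been found. With confounders, general sharp methods solve nonconvex programs of exponential size. In this paper, we give bounds that are valid for every causal graph and every pattern of hidden confounding. For a complete record, they are sharp given a causal order and a partition of the variables into blocks with independent noise. We compute them to accuracy $\varepsilon$ in time $(L/\varepsilon)^{O(\omega+1)}$, where $L$ is the input length and $\omega$ is the largest number of blocks that straddle one point of the order. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every confounding pattern of sufficiently large width. Exact computation is NP-hard as soon as blocks interleave. For bounded width, we also construct in polynomial time a nearly optimal classifier that is fair in every compatible model.

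## 1 Introduction

A decision rule that affects people should not treat them differently because of a sensitive attribute. Counterfactual fairness [Kusner et al., 2017] expresses this through $P(\hat y_s\mid s',\mathbf z)$, the probability that a person of group $s'$ with profile $\mathbf z$ would have been accepted as a member of group $s$. Data rarely determine this probability. The main theorem of [Wu et al., 2019a] bounds it by maximizing and minimizing the acceptance probability over the counterfactual values of the profile. That theorem excludes hidden confounders, and it ignores how rare the extreme values are.

Later work has made the bounds sharp at a high computational price. Response-function programs [Wu et al., 2019b; Zhang et al., 2022; Duarte et al., 2024; Zaffalon et al., 2024] allow confounders, but they have exponential size and are nonconvex when several independent noise sources matter. [Shridharan and Iyengar, 2023] reduce their degree, and [Bellot, 2026] characterizes, for a class of diagrams, when they are linear. [Rossetto and Antonucci, 2026] obtain linear programs from a causal order alone, without using independence. The closest work is [Zhou and Sun, 2026]. For complete records in models without confounders, it derives sharp bounds from capped simplices, using recursion on chains and vertex enumeration on general graphs. It leaves dependent disturbances as an extension.

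In this paper, we treat dependent disturbances. The difficulty is that a hidden cause may act on an early and a late attribute while independent causes act in between, so the mechanisms cannot be optimized one after another. We describe all attainable counterfactual distributions (Theorem 1) and derive the bounds (Theorem 2). Our main results are a fully polynomial approximation scheme for bounded width (Theorem 3) and a matching lower bound on its exponent (Theorem 4). Neither the number of attributes nor their domain sizes need be bounded. To our knowledge, no polynomial guarantee was known in this setting. The scheme for credal networks in [Mauá et al., 2012] requires bounded treewidth and bounded cardinalities.

We borrow several tools. Our flows are the realization plans of game theory [Koller et al., 1996], and our caps extend those of [Zhou and Sun, 2026]. With two blocks, the normalized flows form a bi-martingale [Aumann and Hart, 1986]. Carrying a single discretized budget through a recursion is familiar from conditional value-at-risk optimization [Chow et al., 2015; Pflug and Pichler, 2016].

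## 2 Preliminaries

### 2.1 Causal Models and Districts

Let $\mathcal G$ be a directed acyclic graph on variables $\mathbf V$ with finite domains. Let $S\in\mathbf V$ be the binary sensitive attribute, and put $\mathbf X=\mathbf V\setminus\{S\}$. The descendants of $S$ in $\mathbf X$ are $\mathbf B=(B_1,\dots,B_n)$, listed in topological order, and $\mathbf A=\mathbf X\setminus\mathbf B$. The graph comes with a partition of $\mathbf V$ into *districts*.

**Definition 1 (Causal Model).** *A model has independent exogenous variables $U_D$, one for each district $D$, and an equation $V=f_V(\mathsf{Pa}(V),U_D)$ for each $V\in D$.*

Dependence inside a district is unrestricted. Singleton districts give the Markovian models of [Wu et al., 2019a]. Every acyclic model with hidden confounders fits Definition 1, with its c-components as districts.

We fix a strictly positive distribution $P(\mathbf V)$. A model is *compatible* if it induces $P$, and we assume that one exists. Order the variables topologically as $\mathbf A,S,\mathbf B$. For a value $\mathbf v$ of an initial segment, let $E_D(\mathbf v)$ be the event that $\mathbf v$ satisfies the equations of all members of $D$ in that segment.

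**Lemma 1** [Tian and Pearl, 2002]**.** *In a compatible model, $\Pr(E_D(\mathbf v))=\prod P(v_i\mid v_{<i})$, where the product runs over the members $V_i$ of $D$ in the segment.*

*Proof.* The events $E_D(\mathbf v)$ are independent, and their intersection has probability $P(\mathbf v)$. Appending $V_i$ changes only the event of its own district. The probability of that event is therefore multiplied by $P(v_i\mid v_{<i})$. □

### 2.2 Counterfactual Inference and Sharp Bounds

A classifier accepts with probability $h(\mathbf v)\in[0,1]$, using independent randomness. Write $\mathbf B_s$ for the value of $\mathbf B$ under $do(s)$. For $s\ne s'$ and a profile set $\mathbf Z\subseteq\mathbf X$,

$$P(\hat y_s\mid s',\mathbf z)=\mathbb E[h(\mathbf A,s,\mathbf B_s)\mid S=s',\mathbf Z=\mathbf z].$$

An interval is *valid* if it contains this number in every compatible model. It is *sharp* if, in addition, each of its points is attained.

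## 3 Bounding Counterfactual Fairness under Confounding

**Definition 2 (Sequential Graph).** *A graph is sequential if the parents of each $B_j$ include $S$, all of $\mathbf A$, and every earlier $B_i$ outside the district of $B_j$.*

There is no condition on the districts or on the edges within $\mathbf A\cup\{S\}$. Knowing only a causal order and the districts amounts to using a complete graph, which is sequential. Any graph can be made sequential by adding edges, and this only enlarges the set of compatible models.

**Definition 3 (Groups and Width).** *Partition $\mathbf B$ into groups as follows. Each nonempty set $D\cap\mathbf B$ with $S\notin D$ is a group. Each $B_j$ in the district of $S$ is a group by itself. The width $\omega$ is the maximum over $j$ of the number of groups that meet both $\{B_1,\dots,B_j\}$ and $\{B_{j+1},\dots,B_n\}$.*

As a running example, take the complete graph on $S,B_1,B_2,B_3$ with districts $\{S\}$, $\{B_1,B_3\}$ and $\{B_2\}$. Its width is one. A person's record confines the common noise of $B_1$ and $B_3$ to an event of known probability $p$. Conditioning on that event can inflate probabilities by at most $1/p$. The two attributes share this allowance, and the best way to divide it depends on what $B_2$ does between them. We now make this precise.

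### 3.1 Identifying the Attainable Distributions

Fix a value $\mathbf a$ and a record $x=(x_1,\dots,x_m)$ of the first $m$ attributes of $\mathbf B$, where $0\le m\le n$. A *prefix* $u$ is a value of some $(B_1,\dots,B_j)$, and $|u|=j$.

For $G\subseteq\mathbf B$, a *$G$-flow* is a nonnegative function $r$ on prefixes such that $r(\emptyset)=1$ and, for $|u|=j-1$,

$$\sum_b r(ub)=r(u)\ \text{ if }B_j\in G,\qquad r(ub)=r(u)\ \text{ if }B_j\notin G.$$

Equivalently, $r$ is a product of conditional distributions, one for each member of $G$ given its prefix. One example is

$$\pi_G^\sigma(u)=\prod_{j\le|u|,\ B_j\in G}P(u_j\mid\mathbf a,\sigma,u_{<j}),\qquad\sigma\in\{s,s'\}.$$

For a group $G$, put $p_G=0$ if it lies in the district of $S$, and $p_G=\pi_G^{s'}(x)$ otherwise. A $G$-flow is *admissible* if

$$p_G\,r(u)\le\pi_G^s(u)\quad\text{for every prefix }u.\tag{1}$$

**Theorem 1 (Attainable Distributions).** *In a sequential graph, $\nu$ is the distribution of $\mathbf B_s$ given $(\mathbf a,s',x)$ in some compatible model if and only if $\nu=\prod_G r_G$ for admissible flows $r_G$. Such distributions can be prescribed for all $\mathbf a$ simultaneously.*

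*Proof. Necessity.* The evidence is the event $\bigcap_D E_D(\mathbf a,s',x)$. Given it, the $U_D$ remain independent, each conditioned on its own event. Let $F_D(u)$ be the event that $(\mathbf a,s,u)$ satisfies the equations of all $B_j\in D$ with $j\le|u|$. Then

$$r_D(u)=\Pr(F_D(u)\mid E_D(\mathbf a,s',x))$$

is a $(D\cap\mathbf B)$-flow. The intervention leaves $\mathbf A$ unchanged, so $\nu=\prod_D r_D$.

Suppose $S\notin D$, and let $G=D\cap\mathbf B$ be nonempty. We have $E_D(\mathbf a,s',x)\subseteq E_D(\mathbf a)$ and $E_D(\mathbf a)\cap F_D(u)=E_D(\mathbf a,s,u)$. By Lemma 1,

$$r_D(u)\le\frac{\Pr(E_D(\mathbf a,s,u))}{\Pr(E_D(\mathbf a,s',x))}=\frac{\pi^s_G(u)}{p_G}.$$

If $S\in D$, factor $r_D$ into one flow for each attribute. For these flows (1) is vacuous.

*Sufficiency.* A *table* for $G$ assigns a value to each $B_j\in G$ at each prefix of length $j-1$. It *follows* $u$ if it assigns $u_j$ at $u_{<j}$ whenever $B_j\in G$ and $j\le|u|$. To draw a table from a flow $r$, draw its entries independently with probabilities $r(ub)/r(u)$, choosing arbitrarily where $r(u)=0$. The table then follows $u$ with probability $r(u)$.

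Keep the equations and noise of $\mathbf A$ and $S$ from any compatible model. For each $\mathbf a$ and each district $D$ with $G=D\cap\mathbf B\neq\emptyset$, use fresh randomness to draw a table $T^{s'}$ from $\pi_G^{s'}$. Then draw a second table $T^s$ as follows.

- Suppose $S\notin D$. If $T^{s'}$ follows $x$, which has probability $p_G$, draw $T^s$ from $r_G$. Otherwise draw it from $(\pi_G^s-p_Gr_G)/(1-p_G)$, which is a flow by (1). When $p_G=1$, the second case does not occur, and (1) forces $r_G=\pi_G^s$.
- Suppose $S\in D$. If the equation of $S$ returns $s'$ at $\mathbf a$, draw $T^s$ from the product of the prescribed flows of the members of $G$. Otherwise draw it from $\pi_G^s$.

Include the tables in $U_D$. Let $B_j$ read its value at the current prefix from the table indexed by $(\mathbf A,S)$. This respects the graph, because the earlier members of $G$ can be recomputed from $U_D$ and the parents of $B_j$.

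Given $\mathbf A=\mathbf a$ and $S=\sigma$, the tables $T^\sigma$ of different districts are independent and follow $u$ with probabilities $\pi_G^\sigma(u)$. Hence the model is compatible. Given $(\mathbf a,s',x)$, the tables $T^s$ are independent and have the prescribed flows. Different values of $\mathbf a$ use different tables, which proves the last claim. □

### 3.2 Bounding the Counterfactual Quantity

Define

$$\Psi_h(\mathbf a,x)=\max_{(r_G)\text{ admissible}}\ \sum_{\mathbf b}h(\mathbf a,s,\mathbf b)\prod_G r_G(\mathbf b).\tag{2}$$

**Theorem 2 (Bounds).** *Take any graph, districts and profile set $\mathbf Z$. Let $m$ be the largest index with $B_m\in\mathbf Z$, or zero if there is none. Then*

$$1-\sum_{\mathbf a,x}P(\mathbf a,x\mid s',\mathbf z)\,\Psi_{1-h}(\mathbf a,x)\ \le\ P(\hat y_s\mid s',\mathbf z)\ \le\ \sum_{\mathbf a,x}P(\mathbf a,x\mid s',\mathbf z)\,\Psi_h(\mathbf a,x).$$

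*The interval is sharp if the graph is sequential and $\mathbf Z\cap\mathbf B=\{B_1,\dots,B_m\}$. This includes $\mathbf Z=\mathbf X$.*

*Proof.* Make the graph sequential, condition on $(\mathbf a,x)$, and apply Theorem 1. This gives validity. Under the additional hypotheses, $\mathbf z$ determines $x$, so the flows for all terms of the sum can be chosen in one model. The admissible choices form a product of polytopes. Its image under the continuous objective is the whole interval. □

For $\mathbf Z=\mathbf X$, the interval of [Wu et al., 2019a] is $[\min_{\mathbf b}h(\mathbf a,s,\mathbf b),\max_{\mathbf b}h(\mathbf a,s,\mathbf b)]$. It results from deleting the constraints (1), so it always contains ours.

Program (2) is nonconvex, and it is already hard on the running example. In complexity statements, the domains are part of the input and all numbers are rational.

**Proposition 1.** *Fix a sequential graph, let $\mathbf Z=\mathbf X$, and let $P$ and $h$ be given as tables. If every group is consecutive in $B_1,\dots,B_n$, then $\Psi_h$ is computable in polynomial time. Otherwise computing it is NP-hard.*

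*Proof.* For a consecutive group, an admissible flow is a separate choice, at each preceding prefix $u$, of a distribution $\rho$ on the joint values $b$ of the group. The only constraint is $p_G\rho(b)\le P(b\mid\mathbf a,s,u)$. Process the groups backwards, filling these caps in decreasing order of continuation value. This is the recursion of [Zhou and Sun, 2026] applied to merged attributes.

Otherwise, two members of some group $G$ have an attribute of another group between them. Rename these three $B_1,B_2,B_3$ in order, and give every other attribute a single value. Take a PARTITION instance with at least two positive weights $\alpha_t$, normalized to sum to one.

Make the three attributes independent given $S$. Under $s$, let $B_1=t$ with probability $\alpha_t$, and let $B_2,B_3$ be fair bits. Under $s'$, give the recorded values the probabilities $5/6$, $1/2$ and $9/10$. Put

$$h=B_3\ \text{ if }B_2=0,\qquad h=3/4\ \text{ if }B_2=1.\tag{3}$$

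Then $p_G=3/4$, and (1) does not restrict the flow of $B_2$. Write $r_G(t)=\frac43\alpha_t\lambda_t$. The constraints on these values are $0\le\lambda_t\le1$ and $\sum_t\alpha_t\lambda_t=3/4$. The best contribution of branch $t$ is $\frac43\alpha_t\varphi(\lambda_t)$, where

$$\varphi(\lambda)=\max\{\min(\lambda,\tfrac12),\ \tfrac34\lambda\}\le\tfrac14+\tfrac12\lambda.$$

Equality holds exactly at $\lambda=1/2$ and $\lambda=1$. Hence $\Psi_h\le5/6$, with equality if and only if some subset of the weights sums to $1/2$. □

### 3.3 Approximating the Bounds in the General Case

Our algorithm accepts inputs more compact than tables. A *diagram* is a rooted layered graph in which each node of layer $j-1$ has one outgoing arc for each value of $B_j$. Every prefix $u$ thus leads to a node. The arcs leaving that node carry $\mu(b\mid u)=P(b\mid\mathbf a,s,u)$, and the node reached by a complete $\mathbf b$ carries $h(\mathbf a,s,\mathbf b)$.

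The tree of all prefixes is always a diagram, but much smaller ones may exist. Suppose, for example, that $\mu$ is a Markov chain and $h$ depends on a linear score with small integer weights. A node then needs to record only the last value and the partial score.

Delete single-valued attributes, and put $d=\sum_j\lceil\log_2|\mathrm{dom}(B_j)|\rceil$. We may assume $d\geq 1$. Replace each $p_G=0$ by the smallest arc probability of that attribute, which keeps (1) vacuous. Let $p_*=\min_Gp_G$.

**Theorem 3 (Approximation Scheme).** *Given a diagram with $K$ arcs, the numbers $p_G$, and $\varepsilon\in(0,1]$, one can compute $\widetilde\Psi$ with $\widetilde\Psi\le\Psi_h\le\widetilde\Psi+\varepsilon$ in*

$$O(KM^{\omega+3})\ \text{ arithmetic operations},\qquad M=O\Big(\frac d\varepsilon\log\frac{4d}{\varepsilon p_*}\Big).$$

*For input length $L$, the running time is $(L/\varepsilon)^{O(\omega+1)}$. On the prefix tree, the algorithm also returns admissible flows of value at least $\widetilde\Psi$.*

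*Proof. Step 1: normalization.* Put $w_G=r_G/\pi_G^s$. Admissibility says that $w_G(\emptyset)=1$, that $0\le w_G\le1/p_G$, and that $w_G$ changes only at the layers of $G$, where

$$\sum_b\mu(b\mid u)\,w_G(ub)=w_G(u).\tag{4}$$

The counterfactual probability of a prefix is $\nu(u)=\mu(u)\prod_Gw_G(u)$, where $\mu(u)=P(u\mid\mathbf a,s)$.

Spell each attribute in binary, and assign the new layers to its group. Weights extend to the intermediate nodes by conditional averaging, which preserves the caps. Conversely, weights on the new layers restrict to the old ones. So the optimum is unchanged. There are now $d$ layers and $O(K)$ nodes, each with at most two outgoing arcs.

Call a group *open* at a node if it has layers both above and below that node. At most $\omega+1$ groups are open at any node.

*Step 2: a discrete problem.* We may take $1/\varepsilon$ to be an integer. Put $\kappa=\varepsilon/(4d)$, $\gamma=1-\kappa$, and

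$$\Gamma=\{0\}\cup\{\gamma^i:\ i\in\mathbb Z,\ \kappa\le\gamma^i\le1/p_*\},\qquad M=|\Gamma|.$$

Let $\widetilde\Psi$ be the optimum when all weights must lie in $\Gamma$ and the equality in (4) is relaxed to $\le$.

Any solution of this problem can be raised to an admissible one. Working down from the root, increase the children's weights towards $1/p_G$ until (4) holds. This is possible because the parent's weight is at most $1/p_G$. Since $h\ge0$, the value does not decrease. Hence $\widetilde\Psi\le\Psi_h$.

*Step 3: rounding.* Take optimal weights $w_G$, with distribution $\nu$. Let $k=k_G(u)$ count the layers of $G$ in $u$. Let $t_G(u)$ be the largest integer power of $\gamma$ not exceeding $\gamma^kw_G(u)$, or zero if $w_G(u)=0$. Thus

$$\gamma^{k+1}w_G(u)\le t_G(u)\le\gamma^kw_G(u).\tag{5}$$

Call $u$ *$G$-small* if $t_G(u)<\kappa$. Set $\tilde w_G(u)=0$ if $u$ or one of its prefixes is $G$-small, and set $\tilde w_G(u)=t_G(u)$ otherwise.

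These weights lie in $\Gamma$, start at one, respect the caps, and change only at the layers of $G$. At such a layer, a zero weight has zero children. For a nonzero weight, (4) and (5) give

$$\sum_b\mu(b\mid u)\tilde w_G(ub)\le\gamma^{k+1}w_G(u)\le\tilde w_G(u).$$

So $\tilde w$ is feasible for the discrete problem.

We now bound the loss. Since $\gamma^{2d}\ge1-\varepsilon/2\ge1/2$, a $G$-small prefix has $w_G(u)\le2\kappa$. Replacing $w_G$ by the constant one gives another probability distribution $\nu_{-G}$, and $\nu(u)=w_G(u)\nu_{-G}(u)$. The minimal $G$-small prefixes describe disjoint events, so their total $\nu$-probability is at most $2\kappa$. There are at most $d$ groups. The paths through any small prefix therefore have $\nu$-probability at most $\varepsilon/2$.

On every other complete path, (5) gives

$$\prod_G\tilde w_G\ge\gamma^{2d}\prod_Gw_G\ge(1-\varepsilon/2)\prod_Gw_G.$$

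As $0\le h\le1$, it follows that $\widetilde\Psi\ge\Psi_h-\varepsilon$.

*Step 4: recursion.* Below a prefix, the finished groups contribute a constant nonnegative factor, and the groups not yet started have weight one. After that factor is removed, the best continuation value depends only on the diagram node $y$ and the vector $w$ of open weights. Call it $\Phi(y,w)$.

At terminal nodes $\Phi=h$. Otherwise, let the next layer belong to $G$, and take $w_G=1$ if $G$ has not started. Choices below distinct child prefixes do not constrain each other, so

$$\Phi(y,w)=\max_{\substack{t_b\in\Gamma,\ p_Gt_b\le1\\ \sum_b\mu(b\mid y)t_b\le w_G}}\ \sum_b\mu(b\mid y)\,\Phi(y_b,\,w[G\leftarrow t_b]).$$

Here $y_b$ is the child of $y$ along $b$. At the last layer of $G$, the final factor means $t_b\,\Phi(y_b,w_{-G})$. The value at the root is $\widetilde\Psi$.

Each node has at most $M^{\omega+1}$ states, and each state has at most $M^2$ choices. All values are sums of products of at most $d$ grid values, $d$ arc probabilities and one value of $h$. They have a common denominator whose length is polynomial in $L$ and $1/\varepsilon$, which gives the running time. On a tree, tracing the maximizers and applying Step 2 returns the flows. □

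Using $\widetilde\Psi+\varepsilon$ in Theorem 2 gives a valid interval whose endpoints are within $\varepsilon$ of the exact ones.

### 3.4 Necessity of the Width

The exponent in Theorem 3 cannot be substantially reduced, even by an algorithm designed for a single graph. We use the following consequence of the Exponential Time Hypothesis (ETH): for some $\delta>0$, 3-colorability of $t$-vertex graphs cannot be decided in time $O(2^{\delta t})$ [Impagliazzo et al., 2001].

**Theorem 4 (Optimal Exponent).** *Assume ETH. There are absolute constants $c>0$ and $\omega_0$ such that the following holds for every fixed sequential graph of width $\omega\ge\omega_0$. No algorithm approximates the sharp upper bound for $\mathbf Z=\mathbf X$ to within $\varepsilon$ in time $O((L/\varepsilon)^{c\omega})$, even when $P$ and $h$ are given as tables.*

*Proof.* Put $k=\omega-3\ge3$. Let $H$ be a simple graph on $\{0,\dots,q-1\}$ with at least one edge. We encode whether $H$ has a $k$-clique. Define

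$$\theta_\alpha=\frac13+\frac{\alpha}{3q}\quad(0\le\alpha<q),\qquad \Delta=\frac{3^{-k}}{12q\binom k2},\qquad\eta=\frac\Delta8.$$

*The attributes.* Take a cut crossed by $\omega$ groups, and select a left and a right member of each. Call the three earliest selected right members $C,W,C'$, in that order. Call the other $k$ groups $G_1,\dots,G_k$, in the order of their left members $J_1,\dots,J_k$, and call their right members $R_1,\dots,R_k$. Give every unnamed attribute a single value. The remaining order is $J_1,\dots,J_k,C,W,C'$, followed by the $R_i$ in some order.

Under $s$, the attributes preceding the $R_i$ are independent and uniform, with these domains:

- each $J_i$ is a bit;
- $C$ is a pair $(i,j)$ with $1\le i<j\le k$;
- $W$ is an ordered pair $(\alpha,\beta)$ of adjacent vertices of $H$;
- $C'$ lies in $\{1,2,3\}$.

Given these attributes, the $R_i$ are independent bits that equal one with probability $3t_i/2$. The threshold $t_i$ is $1/3$ except where stated below.

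Under $s'$, make all attributes independent with positive distributions. Choose the probabilities of the recorded values so that $p_{G_i}=3/4$, the groups of $C$ and $C'$ have $p=1-\eta$, and the group of $W$ has $p=1/|\mathrm{dom}(W)|$. The flow of $W$ is then unrestricted.

*The classifier.* Suppose all the bits $J_1,\dots,J_k$ equal one, $C=(i,j)$ and $W=(\alpha,\beta)$.

- If $C'=1$, set $t_i=\theta_\alpha$ and $h=\prod_lR_l$.
- If $C'=2$, set $t_j=\theta_\beta$ and $h=\prod_lR_l$.
- If $C'=3$, set $h=\big(2-\frac32(\theta_\alpha+\theta_\beta)\big)\prod_lR_l$.

If $J_i$ is the only zero among these bits, set $h=\frac1{3k}\prod_{l\ne i}R_l$. In all other cases set $h=0$. Then $P$ is positive and $0\le h\le1$.

*The optimum.* By (1), every admissible conditional distribution of $C$ or $C'$ is within total variation distance $\eta$ of uniform. Let $\Psi^*$ be the optimum with both held uniform. Then $\Psi^*\le\Psi_h\le\Psi^*+2\eta$.

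At $J_i$, both children have cap $2/3$, so the flow of $G_i$ lies in $[1/3,2/3]$ on every branch. Let $y_i$ be its value at the prefix $J_1=\dots=J_i=1$. The vector $y$ ranges freely over $[1/3,2/3]^k$.

At $R_i$, the cap is $t_i$ for the value one and $2/3-t_i$ for the value zero. If flow $r$ arrives there, the most that can be sent to the value one is $\min(r,t_i)$, and this amount is attainable. It equals $1/3$ whenever $t_i=1/3$.

The branch whose only zero is $J_i$ therefore contributes $3^{-k}(1-y_i)/k$. On the all-ones branch, fix $C=(i,j)$ and $W=(\alpha,\beta)$. Averaging over $C'$ gives

$$3^{-k}\Big[\min(y_i,\theta_\alpha)+\min(y_j,\theta_\beta)+\frac23-\frac{\theta_\alpha+\theta_\beta}2\Big]
=3^{-k}\Big[\frac23+\frac{y_i+y_j}2-\frac{|y_i-\theta_\alpha|+|y_j-\theta_\beta|}2\Big].$$

Maximize over $W$, average over $C$, and add the other branches. The terms linear in $y$ cancel, leaving

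$$\Psi^*=3^{-k}\Big[\frac53-\frac1{2\binom k2}\min_y\sum_{i<j}\ \min_{(\alpha,\beta)\in\mathrm{dom}(W)}\big(|y_i-\theta_\alpha|+|y_j-\theta_\beta|\big)\Big].$$

If $H$ has a $k$-clique, the minimum is zero. Otherwise, take any $y$ and let $\theta_{\alpha_i}$ be a threshold nearest to $y_i$. Some pair $(\alpha_i,\alpha_j)$ with $i<j$ is not an edge. The thresholds are $1/(3q)$ apart, so the term of that pair is at least $1/(6q)$.

Thus $\Psi_h\ge5\cdot3^{-k-1}$ if there is a clique, and $\Psi_h\le5\cdot3^{-k-1}-3\Delta/4$ if there is none. Accuracy $\varepsilon=\Delta/4$ separates the two cases.

*The running time.* We finish with the standard grouping reduction [Cygan et al., 2015]. Split a $t$-vertex coloring instance into $k$ nearly equal parts. The vertices of $H$ are the proper 3-colorings of single parts. Two are adjacent if they color different parts compatibly. Then $H$ has a $k$-clique exactly when the instance is 3-colorable, and $q\le\bar q=k3^{\lceil t/k\rceil}$.

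For the fixed causal graph, our construction takes time $O(\bar q^3)$ and has $L/\varepsilon=O(\bar q^4)$. The supposed algorithm would therefore decide 3-colorability in time

$$O\big(3^{\,t(3+4c\omega)/(\omega-3)}\big).$$

For sufficiently small $c$ and sufficiently large $\omega_0$, this is $O(2^{\delta t})$, a contradiction. □

## 4 Achieving Fairness in All Compatible Models

Following [Wu et al., 2019a], we allow a tolerance $\tau$.

**Definition 4 (Robust Fairness).** *A classifier is robustly $\tau$-fair if*

$$|P(\hat y_s\mid s',\mathbf x)-P(\hat y\mid s',\mathbf x)|\le\tau$$

*for every complete profile $\mathbf x$, both choices of $s\neq s'$, and every compatible model.*

By averaging, the same inequality then holds for every profile set. Let $\ell(h)$ be the expected 0–1 loss under a given joint distribution of $\mathbf V$ and a binary label. It is affine in $h$, and its gradient has $\ell_1$-norm at most one.

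**Theorem 5 (Fair Classification).** *Take a sequential graph, tabulated distributions, and $\varepsilon,\tau\in(0,1]$. In time $(L/(\varepsilon\tau))^{O(\omega+1)}$ one can find a robustly $\tau$-fair classifier whose loss is within $\varepsilon$ of the least loss of any robustly $\tau$-fair classifier.*

*Proof.* We use the switching subgradient method [Polyak, 1967]. Put $N=|\mathrm{dom}(\mathbf V)|$ and $\eta=\varepsilon\tau/3$.

Each fairness constraint has the form $\langle g,h\rangle\le\tau$, where $g$ is a difference of two probability vectors. Hence $\|g\|_2^2\le2$. The feasible set is compact and contains $h=0$, so an optimal classifier $h^*$ exists. For any $h$, apply Theorem 3 to $h$ and $1-h$ at every record. By Theorem 1, the returned flows yield a constraint whose left side is within $\eta$ of the largest.

Start at $h=0$. At each step, find such a constraint $g$. If $\langle g,h\rangle\le\tau+\eta$, mark $h$ as accepted and replace $g$ by $\nabla\ell$. In either case, move to $h-\eta g/2$ and clip to $[0,1]^N$.

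Unless the current $h$ is accepted and has $\ell(h)\le\ell(h^*)+\eta$, we have $\langle g,h-h^*\rangle>\eta$. The step then reduces $\|h-h^*\|_2^2$ by more than $\eta^2/2$. This squared distance starts at no more than $N$. Within $\lceil2N/\eta^2\rceil$ steps, some accepted classifier therefore has loss at most $\ell(h^*)+\eta$.

Every accepted classifier is robustly $(\tau+2\eta)$-fair. Multiply the best one by $\tau/(\tau+2\eta)$. The result is robustly $\tau$-fair, and its excess loss is at most $\eta+2\eta/\tau\le\varepsilon$. Each direction $g$ is built from the input and grid values, so all iterates have polynomial bit length. □

## 5 Numerical Example

We evaluate the bounds exactly on the instance of Proposition 1 with $\alpha_1=\alpha_2=1/2$, classifier (3), and $S$ unconfounded.

| Assumption | Interval |
|---|---|
| Bound of [Wu et al., 2019a] | $[0,\ 1]$ |
| One district $\{B_1,B_2,B_3\}$ | $[1/4,\ 11/12]$ |
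| Districts $\{B_1,B_3\}$ and $\{B_2\}$ | $[1/3,\ 5/6]$ |
| No confounding | $[4/9,\ 3/4]$ |

The second and fourth rows follow from the sorting recursion. In the third row, the upper endpoint comes from Proposition 1, and the lower endpoint is the minimum of $\frac43\sum_t\alpha_t\max(\lambda_t-\frac12,0)$. Ignoring the confounder excludes attainable values, while merging the districts admits unattainable ones.

The cost of merging can be almost total. Keep the distribution under $s$, take $h=B_3$, and let $p_{\{B_1,B_3\}}=1-\eta$ and $p_{\{B_2\}}=1/2$. The merged group has $p<1/2$, which gives $[0,1]$. With the correct districts, any admissible flow $r$ of $\{B_1,B_3\}$ satisfies $\pi^s=(1-\eta)r+\eta r'$ for some flow $r'$. Since $B_3$ is a fair bit under $\pi^s$, the sharp interval lies inside $[1/2-\eta,\,1/2+\eta]$.

## 6 Conclusion

We have bounded counterfactual fairness under arbitrary hidden confounding. On sequential graphs, the width of the confounding pattern determines the exponent needed to approximate the sharp bounds, up to a constant factor and assuming ETH. The approximation scheme also yields nearly optimal classifiers that are fair in every compatible model.

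Our sharpness claim covers sequential graphs, unrestricted dependence within districts, and profiles that record an initial segment of $\mathbf B$. With further structural knowledge or other profiles, the bounds remain valid but may be conservative. We have treated the observational distribution as known.
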